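\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\def\scr#1{{\cal #1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\qed{\rule{.08in}{.08in}}
\newcommand{\pf}[1]{\vspace{.05in}\par{\bf Proof of #1:}}
\newcommand{\done}{\hfill$\qed$\par\vspace{.05in}}

\title{\LARGE \bf Sharp Thresholds for Subgradient Deviations\\ in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper determines how often agents can use arbitrary vectors in place of subgradients before exact distributed optimization becomes impossible. The costs are Lipschitz and convex on $\R^d$, a minimizer lies in a known ball, and messages travel reliably over uniformly strongly connected directed graphs. Each agent computes one subgradient per round over a known horizon $T$, and agent $i$ deviates in at most $\rho_iT$ adversarially chosen rounds. If $(d+1)\sum_i\rho_i+\max_i\rho_i<1$, the error can be driven to zero as $T$ grows, exponentially fast if the agents have labels. If this quantity exceeds one, no algorithm has vanishing error. For smooth strongly convex costs and labeled agents, the threshold is $\sum_i\rho_i=1/2$ in every dimension, and a nearly accelerated rate survives a small constant fraction of deviations.
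\end{abstract}

\section{Introduction}

In distributed optimization, as studied since \cite{nedic2009}, $n$ agents seek a minimizer of
$$f(z)=\frac1n\sum_{i=1}^n f_i(z),$$
where the convex function $f_i:\R^d\to\R$ is accessible to agent $i$ alone. At time $t$, messages travel along the arcs of a directed graph $\mathbb G(t)$ on the vertex set $\{1,\ldots,n\}$. Subgradient-push \cite{nedic2015} solves this problem even when the graphs vary with time and are unbalanced.

Lin and Liu \cite{linliu} pointed out that the guarantees of such algorithms lapse once an agent departs from the prescribed protocol. They showed that one kind of departure is harmless: any agent may exchange the order of its subgradient step and its mixing step at any time. Their agents must still supply a correct subgradient in every round. This paper asks how often an agent may depart from that requirement too, in a completely arbitrary way, if the network is still to find the exact optimum.

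The two extremes are understood. Without deviations the problem is solvable. With permanently Byzantine agents it is not, unless the costs are redundant \cite{su,gupta}. In between, guarantees are available for randomly timed corruptions \cite{turan} and for a limited number of changes in the set of faulty agents \cite{dorfman}. Outlier-robust online learning pays an additive regret proportional to the number of outliers \cite{vanerven}, and bounded adversarial perturbations in every round leave an error floor \cite{sangsiri}. These results do not say whether a constant fraction of adversarial rounds is compatible with vanishing error.

The closest results concern searching with lies. For binary search over a fixed horizon, the critical fraction of lies is $1/3$ \cite{berlekamp,spencer}; see also \cite{rivest}. This corresponds to one agent in one dimension. Multidimensional search with wrong answers has been studied in interactive learning \cite{ek} and contextual search \cite{klps,pps}. To our knowledge, the critical fraction for convex minimization has not been determined for $d\ge2$, even for one agent, or for $n\ge2$.

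We show that if agent $i$ deviates in a fraction $\rho_i$ of the rounds, the boundary between possible and impossible for Lipschitz convex costs is
$$(d+1)\sum_{i=1}^n\rho_i+\max_i\rho_i=1.$$
For a common fraction, the threshold is thus $1/(nd+n+1)$. It is the same for all uniformly strongly connected graph sequences, and no redundancy is needed. For smooth strongly convex costs the boundary becomes $\sum_i\rho_i=1/2$. Throughout, the horizon is known, communication is reliable, and local computation is not counted. We make no claim about points exactly on the boundaries.

\section{Switching and Deviation}

The heterogeneous algorithm of \cite{linliu} tolerates switching because the average $\bar x$ of its states obeys
$$\bar x(t+1)=\bar x(t)-\frac{\alpha(t)}{n}\sum_{i=1}^n g_i(t)$$
whichever order each agent picks. Here $\alpha(t)$ is the stepsize and $g_i(t)$ is the subgradient of agent $i$. The same identity shows that a wrong $g_i(t)$ enters at full strength. For example, take $n=d=1$, $f(z)=|z|$, $\bar x(0)=0$ and $\alpha(t)=1/\sqrt T$. If the agent uses $0$ at first and $-1$ in the last $\rho T$ rounds, the time-averaged iterate is about $\rho^2\sqrt T/2$. Repeating every evaluation equally often and voting is no remedy, since a fraction $\rho$ of the votes can be falsified outright.

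We therefore consider all algorithms of the following form. In round $t\in\{1,\ldots,T\}$, agent $i$ selects a query point $x_i(t)$, obtains an answer $g_i(t)\in\R^d$, and sends any messages to its out-neighbors. After round $T$ it outputs an estimate. Agent $i$ {\em deviates} in round $t$ if $g_i(t)$ is not a subgradient of $f_i$ at $x_i(t)$. Deviations are not flagged, even to the agent itself. All answers are chosen by an adversary who knows the costs and all queries so far.\footnote{If a reliable server selects the points and the agents only reply, every misbehavior of an agent is a deviation in this sense. The results below apply to that setting as well.}

\vspace{.05in}
\begin{assumption}\label{as:net}
The union of any $L$ consecutive graphs $\mathbb G(t)$ is strongly connected, and messages are delivered correctly. Agent $i$ deviates in at most $k_i=\lfloor\rho_iT\rfloor$ rounds. The agents know $n$, $L$, $T$ and $\rho_1,\ldots,\rho_n$.
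\end{assumption}
\vspace{.05in}
\begin{assumption}\label{as:cost}
Each $f_i$ is convex and $G$-Lipschitz, and $f$ has a minimizer $z^*$ with $\|z^*\|\le R$. The agents know $G$ and $R$.
\end{assumption}
\vspace{.05in}

Here $\|\cdot\|$ is the Euclidean norm. We write
$$K=\sum_{i=1}^nk_i,\qquad k=\max_ik_i,\qquad \bar g(t)=\frac1n\sum_{i=1}^ng_i(t).$$
Under Assumption~\ref{as:cost}, we rescale so that $G=R=1$ and let $\scr B$ be the closed unit ball. Any answer of norm greater than one is replaced by zero, which creates no new deviation.

An {\em averaging routine with accuracy $\delta\in(0,1]$ and delay $D\ge nL$} gives all agents, by the end of round $t+D-1$, one common vector $\tilde g(t)$ with $\|\tilde g(t)-\bar g(t)\|\le\delta$. A flooded message reaches everyone within $(n-1)L$ rounds, so agents with distinct labels can average exactly with $D=nL$.

Unlabeled agents who know their out-degrees, as in \cite{linliu}, can start a copy of push-sum in each round. With uniform outgoing weights and inputs of norm at most one, its error after $m$ rounds is at most $C_0\lambda_0^m$, where $C_0$ and $\lambda_0<1$ depend only on $n$ and $L$ \cite[Lemma~1]{nedic2015}. Once this bound is below $\delta$, the agents flood their estimates and keep the lexicographically largest. The delay is $O(\ln(2/\delta))$.

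\section{Deviation-Tolerant Optimization}

Fix $\epsilon,\gamma\in(0,1]$ and an averaging routine with accuracy $\delta=\epsilon^3$ and delay $D$. Put $\eta=\ln(1+\gamma)/D$ and
$$T_1=\Big\lfloor(1+\gamma)(d+1)K+\frac{24d^2D}{\gamma}\ln\frac2\epsilon\Big\rfloor+1.$$
The algorithm has three stages. Ties are broken by a deterministic rule shared by all agents.

{\em Search ($T_1$ rounds).} In round $t$, all agents query the same point $x(t)\in\scr B$. Define
$$v(t)=\tilde g(t)+\epsilon x(t).$$
Let $N_t(z)$ be the number of rounds $s\le t$ with $v(s)^\top(x(s)-z)\le0$, so that $N_t=0$ for $t\le0$. The point $x(t)$ is a centerpoint\footnote{A centerpoint of a finite Borel measure on $\R^d$ is a point such that each closed halfspace containing it carries at least a fraction $1/(d+1)$ of the mass. One always exists \cite{rado}. For a nonzero measure on $\scr B$, it lies in $\scr B$.} of the measure on $\scr B$ with density $e^{-\eta N_{t-D}(z)}$.

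{\em Repair ($k$ rounds).} Each agent $i$ works alone, starting from $\scr S_i=\{1,\ldots,T_1\}$. In each round it looks for $s,t\in\scr S_i$ with
\begin{equation}\label{eq:conflict}
(g_i(t)-g_i(s))^\top(x(t)-x(s))<0.
\end{equation}
If there is such a pair, it queries the midpoint $w=(x(s)+x(t))/2$ and obtains an answer $g$. The two numbers
\begin{equation}\label{eq:two}
(g_i(t)-g)^\top(x(t)-w),\quad (g_i(s)-g)^\top(x(s)-w)
\end{equation}
add up to half of the left side of \eqref{eq:conflict}, so at least one is negative. The agent deletes from $\scr S_i$ one index, $t$ or $s$, whose number is negative.

{\em Decision ($D$ rounds).} The deleted indices are flooded, so that every agent learns $\scr S=\bigcap_i\scr S_i$. Call a probability vector $\lambda$ on $\{1,\ldots,T_1\}$ a {\em certificate} if
\begin{equation}\label{eq:cert}
\sum_t\lambda_t\,v(t)^\top(x(t)-z)\le\delta\quad\text{for all }z\in\scr B.
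\end{equation}
The agents pick a certificate $\lambda$ supported on $\scr S$ and output $\hat z=\sum_t\lambda_tx(t)$.

The search stage combines two known ideas, exponential weighting of contradicted candidates \cite{berlekamp,ek,pps} and cutting at centerpoints \cite{basu}. The certificates are those of \cite{nor}. The repair stage is what makes the bound sharp. Its accounting resembles the pair cancellation in the majority algorithm of \cite{boyer}. Because all agents can carry it out at once, it costs $\max_ik_i$ rounds rather than $\sum_ik_i$.

\vspace{.05in}
\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:net} and~\ref{as:cost} hold, and let $\Gamma=(d+1)\sum_i\rho_i+\max_i\rho_i$.
\begin{itemize}
\item[1)] If $\Gamma<1$, labeled agents can deterministically compute a common point $\hat z$ with
$$f(\hat z)-f(z^*)\le12GR\exp\Big(-\frac{(1-\Gamma)^2T}{108\,d^2nL}\Big).$$
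Unlabeled agents who know their out-degrees can attain the bound $12GR\exp(-c(1-\Gamma)\sqrt T/d)$, where $c>0$ depends only on $n$ and $L$.
\item[2)] If $\Gamma>1$, there is $c>0$, depending only on $n$, $d$ and the $\rho_i$, with the following property. For all large $T$ and every algorithm, possibly randomized, there are costs and an adversary for which the output $\hat z$ of a given agent satisfies
$$\mathbb E[f(\hat z)]-f(z^*)\ge cGR.$$
This holds even on the complete graph, and even if each answer includes a function value that is correct whenever the agent does not deviate.
\end{itemize}
\end{theorem}
\vspace{.05in}

Part 1 will be derived from the next, more explicit, bound.

\vspace{.05in}
\begin{theorem}\label{thm:finite}
Suppose that Assumptions~\ref{as:net} and~\ref{as:cost} hold and that
\begin{equation}\label{eq:T}
T\ge(1+\gamma)(d+1)K+k+\frac{27d^2D}{\gamma}\ln\frac2\epsilon.
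\end{equation}
Then the three-stage algorithm is well defined, ends within $T$ rounds, and satisfies $f(\hat z)-f(z^*)\le6\epsilon GR$.
\end{theorem}
\vspace{.05in}

Both theorems are proved in the next subsection.

\subsection{Analysis}

The first lemma holds whether or not the answers are correct.

\vspace{.05in}
\begin{lemma}\label{lem:depth}
For every $z\in\scr B$, more than $K$ rounds $t\le T_1$ satisfy $v(t)^\top(x(t)-z)\le\delta$.
\end{lemma}

\pf{Lemma~\ref{lem:depth}}
Let $\Phi_t=\int_{\scr B}e^{-\eta N_t(z)}dz$ and $\scr H_t=\{z\in\scr B:v(t)^\top(x(t)-z)\le0\}$. Since $N_{t-1}\le N_{t-D}+D-1$ and $x(t)$ is a centerpoint,
\begin{align*}
\Phi_{t-1}-\Phi_t&=(1-e^{-\eta})\int_{\scr H_t}e^{-\eta N_{t-1}(z)}dz\\
&\ge(1-e^{-\eta})e^{-\eta(D-1)}\frac{\Phi_{t-D}}{d+1}\\
&\ge\frac{\eta\,\Phi_{t-1}}{(1+\gamma)(d+1)}.
\end{align*}
The last step uses $1-e^{-\eta}\ge\eta e^{-\eta}$, $e^{\eta D}=1+\gamma$ and $\Phi_{t-D}\ge\Phi_{t-1}$. Hence
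\begin{equation}\label{eq:Phi}
\Phi_{T_1}\le\Phi_0\exp\Big(-\frac{\eta T_1}{(1+\gamma)(d+1)}\Big).
\end{equation}
Suppose that the claim fails at $z$. The ball $(1-\delta/6)z+(\delta/6)\scr B$ lies in $\scr B$, and its points are within $\delta/3$ of $z$. As $\|v(t)\|\le3$, we have $N_{T_1}\le K$ on this ball. Thus $\Phi_{T_1}\ge(\delta/6)^de^{-\eta K}\Phi_0$, and \eqref{eq:Phi} gives
$$T_1\le(1+\gamma)(d+1)\Big(K+\frac d\eta\ln\frac6\delta\Big).$$
Since $\eta\ge\gamma/(2D)$, $\ln(6/\delta)\le3\ln(2/\epsilon)$ and $(1+\gamma)(d+1)\le4d$, this contradicts the definition of $T_1$.
\done

The repair stage may delete correct answers and keep wrong ones. The next lemma shows that the adversary pays for both out of a single budget. Let $\scr S^\circ$ be the set of rounds in $\scr S$ in which no agent deviated.

\vspace{.05in}
\begin{lemma}\label{lem:repair}
At most $K$ search rounds lie outside $\scr S^\circ$. Moreover, for all $s,t\in\scr S$,
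\begin{equation}\label{eq:mono}
(\bar g(t)-\bar g(s))^\top(x(t)-x(s))\ge0.
\end{equation}
\end{lemma}

\pf{Lemma~\ref{lem:repair}}
The subdifferential of $f_i$ is monotone. A negative number in \eqref{eq:two} therefore shows that agent $i$ deviated in the deleted round or in the current repair round. These pairs of rounds are disjoint. After $c_i$ deletions, $\scr S_i$ thus contains at most $k_i-c_i$ deviations of agent $i$. So at most $\sum_i(c_i+k_i-c_i)=K$ search rounds are deleted or contain a deviation.

If $c_i$ reaches $k_i$, then $\scr S_i$ contains no deviation of agent $i$, and hence no pair satisfying \eqref{eq:conflict}. Each agent therefore runs out of such pairs within $k$ rounds. Averaging over $i$ gives \eqref{eq:mono}.
\done

\pf{Theorem~\ref{thm:finite}}
Since $1+D\le3D\ln2$, inequality \eqref{eq:T} gives $T_1+k+D\le T$. By Lemmas~\ref{lem:depth} and~\ref{lem:repair},
$$\max_{z\in\scr B}\ \min_{t\in\scr S^\circ}\ v(t)^\top(x(t)-z)\le\delta.$$
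The minimax theorem then yields a certificate $\lambda^\circ$ supported on $\scr S^\circ\subset\scr S$. In particular, the decision stage is well defined. Let $z^\circ=\sum_t\lambda_t^\circ x(t)$. We show that $z^\circ$ is nearly optimal and that $\hat z$ is close to it.

Put $\bar v(t)=\bar g(t)+\epsilon x(t)$. As $\|\bar v(t)-v(t)\|\le\delta$, every certificate satisfies \eqref{eq:cert} with $\bar v$ in place of $v$ and $3\delta$ in place of $\delta$. For $t\in\scr S^\circ$, the vector $\bar g(t)$ is a subgradient of $f$ at $x(t)$. Also, $x^\top(z^*-x)\le1/4$ for all $x$. Hence
\begin{equation}\label{eq:good}
f(z^\circ)-f(z^*)\le\sum_t\lambda^\circ_t\bar g(t)^\top(x(t)-z^*)\le3\delta+\frac\epsilon4.
\end{equation}
Both $\lambda$ and $\lambda^\circ$ are supported on $\scr S$. By Jensen's inequality and \eqref{eq:mono},
\begin{align*}
\epsilon\|\hat z-z^\circ\|^2
&\le\epsilon\sum_{s,t}\lambda_t\lambda^\circ_s\|x(t)-x(s)\|^2\\
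&\le\sum_{s,t}\lambda_t\lambda^\circ_s(\bar v(t)-\bar v(s))^\top(x(t)-x(s))\\
&=\sum_t\lambda_t\bar v(t)^\top(x(t)-z^\circ)\\
&\quad+\sum_s\lambda^\circ_s\bar v(s)^\top(x(s)-\hat z)\ \le\ 6\delta.
\end{align*}
Thus $\|\hat z-z^\circ\|\le\sqrt6\,\epsilon$. Since $f$ is 1-Lipschitz, \eqref{eq:good} gives $f(\hat z)-f(z^*)\le(\sqrt6+3+\frac14)\epsilon\le6\epsilon$.
\done

For the converse, the adversary lets the agents stall the network one after another. Each agent in turn displays a false minimum at which $d+1$ affine pieces meet, and later withdraws the piece that was examined least. The following lemma supplies the functions.

Let $u_0,\ldots,u_d$ be unit vectors forming a regular simplex. Then $u_l^\top u_m=-1/d$ for $l\ne m$, and $\max_lu_l^\top w\ge\|w\|/d$ for all $w$. Let $q(z)=\|z\|^2/2$ on $\scr B$ and $q(z)=\|z\|-1/2$ elsewhere. Fix $j\in\{1,\ldots,n\}$ and a closed ball $\scr U\subset\scr B$ with center $p$ and radius $3r$. For $m\in\{0,\ldots,d\}$ and $0<s\le r/(2nd)$, define
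\begin{align*}
A(z)&=q(p)+p^\top(z-p)+r^2,\\
A_l(z)&=A(z)+r\,u_l^\top(z-p),\qquad l=0,\ldots,d,\\
B_{m,s}(z)&=A(z)-\frac{rs}{2d}-(n-j)s\,u_m^\top(z-p),\\
\psi&=\max\{q,A_0,\ldots,A_d\},\\
\psi_{m,s}&=\max\{q,B_{m,s},A_l\ (l\ne m)\}.
\end{align*}

\begin{lemma}\label{lem:gadget}
The functions $\psi$ and $\psi_{m,s}$ are convex and 1-Lipschitz, and $q\le\psi_{m,s}\le\psi$. Outside $\scr U$, $\psi=q$. In a neighborhood of $p+su_m$, $\psi_{m,s}=B_{m,s}$.
\end{lemma}

\pf{Lemma~\ref{lem:gadget}}
All affine pieces have slopes of norm at most $\|p\|+r\le1$. Since $(n-j)s<r/(2d)$, we have $B_{m,s}\le\max_lA_l$, so $\psi_{m,s}\le\psi$.

On $\scr B$, $q-A=\|z-p\|^2/2-r^2$. The convex function $q-A_l$ is therefore negative at $p$ and at least $(\frac92-1-3)r^2>0$ on the boundary of $\scr U$. Hence it is positive outside $\scr U$.

At $p+su_m$, the values of $B_{m,s}-A$, of $A_l-A$ for $l\ne m$, and of $q-A$ are, in this order,
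$$-\frac{rs}{2d}-(n-j)s^2\ >\ -\frac{rs}{d}\ >\ \frac{s^2}2-r^2.$$
The last claim follows by continuity.
\done

\pf{Theorem~\ref{thm:main}}
1) Let $\Delta=1-\Gamma$ and $\gamma=\Delta/2$. Then $(1+\gamma)(d+1)K+k\le(1-\Delta/2)T$, so \eqref{eq:T} holds if
$$108\,d^2D\ln(2/\epsilon)\le\Delta^2T.$$
With labels, $D=nL$. Without labels, $D\le C\ln(2/\epsilon)$, where $C$ depends only on $n$ and $L$. Solving for $\epsilon$ and applying Theorem~\ref{thm:finite} gives the two bounds. If the solution exceeds one, the output $\hat z=0$ already meets them.

2) Agents with $\rho_i=0$ are given the zero cost and ignored. This only rescales $f$, so we may assume that all $\rho_i>0$. Let $\rho_n$ be the largest. Fix an integer $M$ so large that the numbers $\rho_i'=\rho_i-2/M$ are positive and $(d+1)\sum_i\rho_i'+\rho_n'>1$. For $T\ge M$, put $k_i'=\lceil\rho_i'T\rceil$. Then
\begin{equation}\label{eq:budget}
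k_i'+T/M\le\rho_iT,\qquad(d+1)\sum_ik_i'+k_n'\ge T.
\end{equation}

{\em The schedule.} The adversary plays phases $j=1,\ldots,n$ of $(d+1)k_j'$ rounds each, followed by $k_n'$ closing rounds. By \eqref{eq:budget} this covers the horizon, and we regard rounds after $T$ as containing no queries. The cost $f_j$ is chosen at the end of phase $j$. Agent $j$ is answered with the value and gradient of $q$ before phase $j$, and according to $f_j$ after it. Phase $j$ starts with a ball $\scr U_j\subset\scr B$, with center $p_j$, such that
\begin{itemize}
\item[(a)] $\sum_{i<j}f_i$ is affine on $\scr U_j$ with gradient $-(n-j+1)p_j$;
\item[(b)] at most $T/M$ earlier queries of agent $j$ lie in $\scr U_j$.
\end{itemize}
For $j=1$, take $\scr U_1=\scr B$.

{\em Phase $j$.} Apply Lemma~\ref{lem:gadget} with $\scr U=\scr U_j$. At each query, agent $j$ receives the value and gradient of one of $q,A_0,\ldots,A_d$ that attains the maximum $\psi$ there. When the phase ends, some $A_m$ has been used at most $k_j'$ times.

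Consider the $M$ values $s=lr/(2ndM)$, $l=1,\ldots,M$. Around the points $p_j+su_m$, fix pairwise disjoint balls inside $\scr U_j$ on which $\psi_{m,s}=B_{m,s}$. These balls depend only on $j$, $\scr U_j$ and $m$. If $j<n$, select the value $s$ whose ball contains the fewest queries of agent $j+1$ so far. If $j=n$, select the first value. Let $\scr U_{j+1}$ be the selected ball, and let $f_j=\psi_{m,s}$. Then (b) holds for the next phase. On $\scr U_{j+1}$, the sum $\sum_{i\le j}f_i$ has gradient
$$-(n-j+1)p_j+p_j-(n-j)su_m=-(n-j)p_{j+1},$$
which is (a).

{\em Counting deviations.} Suppose that $q$, or some $A_l$ with $l\ne m$, attains the maximum $\psi$ at a point. That function is a minorant of $f_j$ touching it there, because $f_j\le\psi$. Its value and gradient are thus a correct answer for $f_j$. So agent $j$ deviates only at its earlier queries in $\scr U_j$ and when $A_m$ is used. By (b) and \eqref{eq:budget}, the budgets are respected for the profile $(f_1,\ldots,f_n)$.

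They are also respected for $(f_1,\ldots,f_{n-1},\psi)$, where $\psi$ is the function of phase $n$. For this profile, agent $n$ deviates only at its earlier queries in $\scr U_n$ and in the $k_n'$ closing rounds.

{\em The two profiles have no common minimizer.} Near $p_n$, the costs of the second profile add up to $C+r\max_lu_l^\top(z-p_n)$ for a constant $C$. Hence $p_n$ is their unique minimizer. The costs of the first profile add up to $C$ at $p_n$, and to the constant $C-rs/(2d)$ near $p_{n+1}$. So $p_{n+1}$ is a minimizer for this profile and $p_n$ is not. Both profiles satisfy Assumption~\ref{as:cost}. The sum of their two optimality gaps is continuous, positive and coercive, so it has a positive minimum.

{\em Fixing the costs in advance.} The pair of profiles is determined by the $n$ choices of $(m,s)$. It thus belongs to a family of at most $P=((d+1)M)^n$ pairs that depends neither on $T$ nor on the algorithm. Let $2c_0>0$ be the least of the minima above over this family. Whatever the algorithm's random choices, its error is at least $c_0$ for one profile of the resulting pair. Hence there is a fixed profile which, with probability at least $1/(2P)$, belongs to the resulting pair and has error at least $c_0$.

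Take this profile as the true costs. Let the adversary follow the schedule as long as the budgets allow, and answer correctly afterwards. On the event just described it never leaves the schedule. The expected error is therefore at least $c_0/(2P)$.
\done

\subsection{The Smooth Case}

The factor $d+1$ arises because $d+1$ subgradients may be needed to certify a minimum. For smooth strongly convex costs one small gradient is enough, and the dimension drops out. In this subsection the agents have labels, $D=nL$, answers are not truncated, and Assumption~\ref{as:cost} is replaced as follows.

\vspace{.05in}
\begin{assumption}\label{as:smooth}
Each $f_i$ is $\mu$-strongly convex with a $\Lambda$-Lipschitz gradient, where $\kappa=\Lambda/\mu>1$, and $\|z^*\|\le R$. The agents know $\mu$, $\Lambda$ and $R$.
\end{assumption}
\vspace{.05in}
\begin{theorem}\label{thm:smooth}
Suppose that Assumptions~\ref{as:net} and~\ref{as:smooth} hold, and let $\Delta=1-2\sum_i\rho_i$.
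\begin{itemize}
\item[1)] If $\Delta>0$, labeled agents can deterministically compute $\hat z$ with
$$\|\hat z-z^*\|\le2\kappa R\,(1-1/\kappa)^{\Delta T/(2nL)-2}.$$
\item[2)] If $\Delta<0$, then for all large $T$ the worst-case expected error of every algorithm is at least a positive constant independent of $T$. This holds for every $d\ge1$, even with randomization, function values and the complete graph.
\end{itemize}
\end{theorem}
\vspace{.05in}

Part 1 has the same dependence on $\kappa$ as gradient descent. Without deviations, the optimal dimension-free dependence is $\sqrt\kappa$ \cite{nesterov}. It can be approached at a fraction of deviations that does not depend on $\kappa$, $d$ or the network.

\vspace{.05in}
\begin{theorem}\label{thm:acc}
For every $\nu>0$ there is $c>0$, depending only on $\nu$, such that the following holds. Under Assumptions~\ref{as:net} and~\ref{as:smooth} with $\sum_i\rho_i\le c$, labeled agents can deterministically compute $\hat z$ with
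$$\|\hat z-z^*\|\le8\kappa R\exp\Big(-\frac{cT}{nL\,\kappa^{1/2+\nu}}\Big).$$
\end{theorem}
\vspace{.05in}

Both algorithms backtrack in the manner of the rubber method for channels with feedback \cite{ahlswede}. Fix $\theta\in(0,1)$. A {\em step} takes a point $x$ and returns a number $a$ and a point $x'$. It is {\em sound} if $a=\|\nabla f(x)\|$ and $\|\nabla f(x')\|\le\theta a$.

Steps are stored on a stack, initially empty. When the stack holds $h$ entries, the next step starts from the point $x'$ of the top entry, or from $0$ if $h=0$. If $a\le\Lambda R\theta^h$, the step is stored at height $h$. Otherwise it is {\em rejected}: it is discarded, and so is the top entry if there is one.

\vspace{.05in}
\begin{lemma}\label{lem:stack}
Suppose that $T'$ steps are made in total on $m$ stacks and that at most $K'$ of them are unsound. If an integer $H$ satisfies $2mH<T'-2K'$, then a point within $2\kappa R\theta^H$ of $z^*$ can be computed from the stacks.
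\end{lemma}

\pf{Lemma~\ref{lem:stack}}
If $H\le0$, output $0$, so let $H>0$. A sound step is accepted when the top entry is sound. It is also accepted when the stack is empty, since $\|\nabla f(0)\|\le\Lambda R$. Each rejection therefore discards at most two steps, at least one of them unsound.

After $b$ rejections, at least $T'-2b$ entries remain, and at most $K'-b$ of them are unsound. Sound entries thus outnumber unsound ones by at least $T'-2K'>2mH$. At most $mH$ entries have height below $H$. Hence more than half of all entries are sound and have height at least $H$. Their starting points satisfy $\|x-z^*\|\le a/\mu\le\kappa R\theta^H$.

Output the center of any ball of radius $\kappa R\theta^H$ containing the starting points of more than half of the entries. This ball meets the ball of the same radius around $z^*$.
\done

\pf{Theorem~\ref{thm:smooth}}
1) In round $t\le T-D$, make a step on stack $t\bmod D$. All agents query its starting point $x$, and the step returns $a=\|\bar g(t)\|$ and $x'=x-\bar g(t)/\Lambda$. Everyone knows the result before this stack is used again.

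The map $x\mapsto x-\nabla f(x)/\Lambda$ is a contraction with factor $\theta=1-1/\kappa$. Applying this to $x$ and its image shows that a step without deviations is sound. Now use Lemma~\ref{lem:stack} with $m=D$, $T'=T-D$, $K'=K$ and $H=\lceil\Delta T/(2D)\rceil-2$.

2) We adapt the proof of Theorem~\ref{thm:main}. Let $q(z)=(\Lambda+\mu)\|z\|^2/4$. A {\em bump} in a ball is a $C^\infty$ function that is supported in its interior and whose Hessian has norm at most $(\Lambda-\mu)/4$. The sum of $q$ and two bumps is an admissible cost.

Agents with $\rho_i=0$ keep the cost $q$ and have no phase. For the others, define $k_i'$ as before, with $M\ge2$ so large that all $\rho_i'>0$ and $2\sum_i\rho_i'>1$. Phase $j$ now lasts $2k_j'$ rounds, there are no closing rounds, and the first ball is $R\scr B$. We keep (b), and replace (a) by the condition that $p_j$ minimizes $F$. Here $F$ is the sum of the costs already chosen and of one copy of $q$ for each other agent.

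Take a bump $b$ in $\scr U_j$ with $\nabla b(p_j)\ne0$, so small that the minimizers $p^\pm$ of $F\pm b$ lie in the interior of $\scr U_j$. These are distinct, since at a common minimizer both $\nabla F$ and $\nabla b$ would vanish. Choose disjoint balls $\scr W^\pm\subset\scr U_j$ centered at $p^\pm$. During phase $j$, agent $j$ is answered according to $q-b$ in $\scr W^+$ and according to $q+b$ elsewhere.

If at most $k_j'$ of these queries lie in $\scr W^+$, all the others are answered correctly for $q+b+b'$, where $b'$ is any bump in $\scr W^+$. Otherwise fewer than $k_j'$ queries lie outside $\scr W^+$. All the others are then answered correctly for $q-b+b'$, where $b'$ is any bump in $\scr W^-$.

In either case, let $b'$ range over $M$ distinct small multiples of a bump whose gradient at the center of its ball is nonzero. By the argument used for $p^\pm$, the resulting total costs have $M$ distinct minimizers in the interior of $\scr U_j$. Surround them by disjoint balls in $\scr U_j$. Choose $f_j$ and the next ball so that (b) holds for the next agent.

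After the last phase, two choices of $b'$ give two profiles that respect the budgets and have different minimizers. They come from a finite family independent of $T$, so the proof ends as for Theorem~\ref{thm:main}.
\done

To obtain acceleration, we build a faster step from {\em evaluations} of $\nabla f$, some of which may be wrong. The construction nests the accelerated proximal scheme of \cite{catalyst} and checks the result at each level, as in recursive interactive coding \cite{schulman}. A check costs about as much as the work it verifies, so the time lost per wrong evaluation does not grow with the number of levels.

\vspace{.05in}
\begin{lemma}\label{lem:acc}
For every $\nu>0$ there is an integer $N$ with the following property. Under Assumption~\ref{as:smooth}, there are an integer $\tau\le3N\kappa^{1/2+\nu}$ and a step that uses $3\tau$ evaluations and is sound with $\theta=1/2$ whenever at most $\tau/(18N)$ of them are wrong.
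\end{lemma}

\pf{Lemma~\ref{lem:acc}}
Fix $Q\ge2$. Say that $h$ has {\em level} $j$ if $h-f$ is a known quadratic with Hessian $\xi I$, where $\xi\ge0$ and $\mu+\xi\ge\Lambda Q^{-j}$. A {\em call} on $(h,x)$ returns a point $x'$, and is {\em correct} if $\|\nabla h(x')\|\le\|\nabla h(x)\|/2$. At level $0$ the condition number is at most two, and a call consists of one gradient step.

{\em Reduction between levels.} We first show that $N=O(\sqrt Q\ln^2Q)$ correct calls at level $j-1$ produce a correct output at level $j$. Scale $h$ so that $\mu+\xi=1$. Let $w^*$ be its minimizer and $a=\|\nabla h(x)\|$, so that $\|x-w^*\|\le a$.

The function $h_y(z)=h(z)+\frac{Q-1}2\|z-y\|^2$ has level $j-1$. The Moreau envelope $\phi(y)=\min_zh_y(z)$ has minimizer $w^*$, is $(1-1/Q)$-strongly convex, and has a $(Q-1)$-Lipschitz gradient. If $\|\nabla h_y(p)\|\le e$, then $(Q-1)(y-p)$ is within $e$ of $\nabla\phi(y)$.

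Run Nesterov's constant-momentum method on $\phi$ from $w_0=x$. By \cite[Proposition~4]{schmidt}, if the first $l$ gradient errors have norm at most $e$, then
$$\|w_l-w^*\|\le\sqrt{2Q}\,(1-Q^{-1/2})^{l/2}a+8\sqrt Q\,e.$$
Take $e=a/(100Q^{3/2})$, so that the right side is at most $2\sqrt Qa$. The next gradient is needed at $y=w_l+\beta(w_l-w_{l-1})$, where $0\le\beta\le1$ and $w_{-1}=w_0$. Hence $\|y-x\|\le7\sqrt Qa$ and $\|\nabla h_y(x)\|\le8Q^{3/2}a$. A chain of $\lceil\log_2(800Q^3)\rceil$ correct calls on $h_y$, started at $x$, thus gives the next gradient with error at most $e$. By induction, all errors are at most $e$.

After $l=O(\sqrt Q\ln Q)$ iterations, $\|\nabla\phi(w_l)\|\le Q\|w_l-w^*\|\le a/4$. One more chain, with $y=w_l$, gives a point $p$ with $\|\nabla h(p)\|\le a/4+2e\le a/2$. The total number $N$ of calls depends only on $Q$, and the procedure does not use the value of $a$.

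{\em Checking.} Let $\tau_j=(3N)^j$. A call at level $j\ge1$ consists of attempts. An attempt runs the reduction to get a candidate $x'$. It then evaluates $\nabla f$ at each of $x$ and $x'$ exactly $N\tau_{j-1}$ times and takes the most frequent values. If these values indicate that $x'$ is correct, the call returns $x'$. Otherwise a new attempt begins.

We claim that a call at level $j$ that meets $b<\infty$ wrong evaluations uses at most
\begin{equation}\label{eq:amort}
\tau_j+18Nb-\tau_{j+1}\mathbf 1[\text{the call is incorrect}]
\end{equation}
evaluations. This is clear for $j=0$. For $j\ge1$, call a check {\em misled} if one of its two most frequent values is wrong. This takes at least $\tau_j/6$ wrong evaluations, and $18N\tau_j/6=\tau_{j+1}$. By induction, an attempt with $b'$ wrong evaluations uses at most
\begin{align*}
\tau_j+18Nb'&-\tau_j\mathbf 1[\text{some inner call is incorrect}]\\
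&-\tau_{j+1}\mathbf 1[\text{the check is misled}]
\end{align*}
evaluations. A failed attempt has an incorrect inner call or a misled check, so it uses at most $18Nb'$. In particular, only finitely many attempts fail. The last attempt returns an incorrect point only if its check is misled. Summing over the attempts proves \eqref{eq:amort}.

{\em The step.} Choose $Q$ so large that $3N\le Q^{1/2+\nu}$. The function $f$ has level $J=\lceil\log_Q\kappa\rceil$, and $\tau=\tau_J\le3N\kappa^{1/2+\nu}$. The step evaluates $\nabla f(x)$ a total of $\tau$ times and reports the norm of the most frequent value. It then runs a call on $(f,x)$ for at most $2\tau$ evaluations, returning $x$ if the call is unfinished.

Suppose that at most $\tau/(18N)$ of these evaluations are wrong. Then the reported norm is right. Apply \eqref{eq:amort} to the call, continued if necessary with correct evaluations. It shows that the call ends within $2\tau$ evaluations. The call is also correct, because $2\tau-3N\tau<0$.
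\done

\pf{Theorem~\ref{thm:acc}}
Implement an evaluation in $2D$ rounds. The agents query the point $D$ times, flood the answers, and take the most frequent value of $\bar g$. A wrong evaluation requires at least $D/2$ deviations. A step of Lemma~\ref{lem:acc} then lasts $\ell=6D\tau$ rounds, and an unsound step contains more than $\ell/(216N)$ deviations.

Let $c=1/(864N)$. Of the $\lfloor T/\ell\rfloor$ steps, at most $T/(4\ell)$ are unsound. Lemma~\ref{lem:stack} with $m=1$ and $H=\lceil T/(4\ell)\rceil-2$ gives the error bound $8\kappa R\,2^{-T/(4\ell)}$. Since $4\ell\le72NnL\kappa^{1/2+\nu}$, the theorem follows.
\done

\section{Conclusion}

With reliable communication and a known horizon, exact distributed optimization survives arbitrary subgradient deviations in a constant fraction of the rounds. The threshold is $(d+1)\sum_i\rho_i+\max_i\rho_i=1$ for Lipschitz convex costs and, with labeled agents, $\sum_i\rho_i=1/2$ for smooth strongly convex costs. In both cases the fractions add up across agents, because the agents can be made to stall the network in turn.

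Several questions remain. The behavior exactly at the thresholds is open, and the error floors proved above them are not optimized. The search stage uses centerpoints, and we do not know whether the first threshold can be reached with computation polynomial in $d$. It is also open whether acceleration is possible all the way to $\sum_i\rho_i=1/2$, and how the thresholds change when relayed messages can be corrupted as well.

\begin{thebibliography}{99}

\bibitem{nedic2009} A. Nedi\'c and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. {\em IEEE Trans. Automatic Control}, 54(1):48--61, 2009.

\bibitem{nedic2015} A. Nedi\'c and A. Olshevsky. Distributed optimization over time-varying directed graphs. {\em IEEE Trans. Automatic Control}, 60(3):601--615, 2015.

\bibitem{linliu} Y. Lin and J. Liu. Heterogeneous distributed subgradient. arXiv preprint, March 2023.

\bibitem{su} L. Su and N. H. Vaidya. Fault-tolerant multi-agent optimization: optimal iterative distributed algorithms. In {\em Proc. PODC}, pages 425--434, 2016.

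\bibitem{gupta} N. Gupta and N. H. Vaidya. Fault-tolerance in distributed optimization: the case of redundancy. In {\em Proc. PODC}, 2020.

\bibitem{turan} B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh. Robust distributed optimization with randomly corrupted gradients. {\em IEEE Trans. Signal Processing}, 70, 2022.

\bibitem{dorfman} R. Dorfman, N. Yehya, and K. Y. Levy. Dynamic Byzantine-robust learning: adapting to switching Byzantine workers. In {\em Proc. ICML}, 2024.

\bibitem{vanerven} T. van Erven, S. Sachs, W. M. Koolen, and W. Kot{\l}owski. Robust online convex optimization in the presence of outliers. In {\em Proc. COLT}, 2021.

\bibitem{sangsiri} N. Sangsiri and Y. Tao. Distributed learning with adversarial gradient perturbations. arXiv:2605.03313, 2026.

\bibitem{berlekamp} E. R. Berlekamp. Block coding for the binary symmetric channel with noiseless, delayless feedback. In {\em Error Correcting Codes}. Wiley, 1968.

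\bibitem{spencer} J. Spencer and P. Winkler. Three thresholds for a liar. {\em Combinatorics, Probability and Computing}, 1(1):81--93, 1992.

\bibitem{rivest} R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. {\em J. Computer and System Sciences}, 20(3):396--404, 1980.

\bibitem{ek} E. Emamjomeh-Zadeh and D. Kempe. A general framework for robust interactive learning. In {\em Proc. NeurIPS}, 2017.

\bibitem{klps} A. Krishnamurthy, T. Lykouris, C. Podimata, and R. Schapire. Contextual search in the presence of irrational agents. In {\em Proc. STOC}, 2021.

\bibitem{pps} R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In {\em Proc. COLT}, 2022.

\bibitem{rado} R. Rado. A theorem on general measure. {\em J. London Mathematical Society}, 21:291--300, 1946.

\bibitem{basu} A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. {\em SIAM J. Optimization}, 27(2):866--889, 2017.

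\bibitem{nor} A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. {\em Mathematics of Operations Research}, 35(1):52--78, 2010.

\bibitem{boyer} R. S. Boyer and J. S. Moore. MJRTY: a fast majority vote algorithm. In {\em Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991.

\bibitem{nesterov} Y. Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{ahlswede} R. Ahlswede, C. Deppe, and V. Lebedev. Non-binary error correcting codes with noiseless feedback, localized errors, or both. In {\em Proc. ISIT}, 2006.

\bibitem{catalyst} H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In {\em Proc. NeurIPS}, 2015.

\bibitem{schulman} L. J. Schulman. Communication on noisy channels: a coding theorem for computation. In {\em Proc. FOCS}, 1992.

\bibitem{schmidt} M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In {\em Proc. NeurIPS}, 2011.

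\end{thebibliography}

\end{document}
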